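# A short proof of strong convergence for double inertial subgradient extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem, Abuchu, Ugwunnadi, Nabwey, Adamu and Narain showed that a double inertial subgradient extragradient method with a viscosity term converges strongly to a common solution of a variational inequality problem and a fixed point problem in a real Hilbert space, provided one exists. The cost operator is pseudo-monotone and Lipschitz continuous on the whole space and sequentially weakly continuous on the feasible set. The fixed point mapping $S$ is quasi-nonexpansive, with $I-S$ demiclosed at zero. We give a short, self-contained proof of their theorem under their standing conditions on the parameters. The proof examines one inequality at those steps where the squared error falls by at most a fixed multiple of the viscosity parameter. It needs no convergence lemma for real sequences and no separate case for eventually monotone errors. It also covers the two variants that were originally stated without proof.

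**Keywords:** variational inequality problem; fixed point; pseudo-monotone operator; strong convergence; viscosity; subgradient extragradient method

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $M$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_M$ is the metric projection onto $M$. For $G:H\to H$, the variational inequality problem (VIP) asks for a point $x\in M$ with

$$\langle Gx,u-x\rangle\ge 0,\quad \forall u\in M. \tag{1.1}$$

Its solutions form the set $VI(M,G)$. Given a second mapping $S:H\to H$ with fixed point set $F(S)$, we seek a point of

$$\Omega=F(S)\cap VI(M,G).$$

Korpelevich's extragradient method [7] solves monotone Lipschitz problems with two projections onto $M$ per step. Censor et al. [2] replaced the second projection by a projection onto a half-space. Dong et al. [4] combined this with the step length of He's projection and contraction method [6]. Ofem et al. [12] then added two inertial extrapolations, a self-adaptive step size extending that of Liu and Yang [8], a step involving $S$, and a viscosity term in the sense of Moudafi [11]. Their main result [12, Theorem 3.1] states that, under the conditions recalled in Section 3, the iterates converge in norm to a distinguished point of $\Omega$.

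The proof in [12] follows a pattern that is standard for such methods (see, for example, [14]). Two recursions for the squared error are derived: one controls the residuals, and the other has a contraction factor. They are joined by a lemma on real sequences due to Saejung and Yotkaew [13], which builds on the lemmas of Xu [16] and Maingé [9]. Weak cluster points are identified as in Vuong [15], by perturbing each test point along an auxiliary subsequence and passing to the Minty form of (1.1). There are also general convergence theorems for sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [1], but invoking one only moves the limit argument into the cited result.

The earlier argument closest to ours is Maingé's [9, 10]. It uses the strong monotonicity of $I-f$, where $f$ is the viscosity contraction, and looks back to the last step at which the error increased. There may be only finitely many such steps, so eventually decreasing errors require a second argument. This suggests the following question:

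*Can the theorem of [12] be obtained from one recursion for the squared error, with neither a sequence lemma nor a second case?*

We show that it can. The simplifications are these:

- We keep Maingé's device of looking back, but apply it to the steps at which the squared error falls by at most $\tau\alpha_m$. Here $\tau>0$ is fixed and $\alpha_m$ is the viscosity parameter. Since $\sum\alpha_m=\infty$, there are always infinitely many such steps. This removes the second recursion, the second case and the lemmas of [9, 13, 16].
- We identify a weak cluster point $x$ by projecting the iterates onto the hyperplane through $x$ orthogonal to $Gx$. This gives (1.1) directly, with no auxiliary tolerances or indices.
- We view the correction vector of the method as an orthogonal projection onto a line. One triangle inequality then replaces the separate estimates of its direction and step length in [4, 12].

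Section 2 fixes the terminology and defines the limit point. Section 3 contains the algorithm and the proof, and Section 4 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ indicate strong and weak convergence. We use the following terms.

$(a_1)$ $G$ is *pseudo-monotone* if $\langle Gu,v-u\rangle\ge0$ implies $\langle Gv,v-u\rangle\ge0$, for all $u,v\in H$.

$(a_2)$ $G$ is *sequentially weakly continuous on $M$* if $x_m\in M$ and $x_m\rightharpoonup x$ imply $Gx_m\rightharpoonup Gx$.

$(a_3)$ $S$ is *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\|Su-x\|\le\|u-x\|$ for all $u\in H$ and $x\in F(S)$.

$(a_4)$ $I-S$ is *demiclosed at zero* if $x_m\rightharpoonup x$ and $x_m-Sx_m\to0$ imply $x\in F(S)$.

Besides Banach's contraction principle, we need only textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies

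$$\langle u-P_Cu,\,x-P_Cu\rangle\le0,\quad\forall u\in H,\ x\in C. \tag{2.1}$$

Finally,

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.2}$$

The next lemma is classical (see [3, 5]). It shows that the limit point is well defined.

**Lemma 2.1.** *Let $G$ be continuous and pseudo-monotone, let $S$ be quasi-nonexpansive, and let $f:H\to H$ be a contraction. If $\Omega\ne\emptyset$, then $\Omega$ is closed and convex, and exactly one point satisfies $u^\star=P_\Omega f(u^\star)$. For this point,*

$$\langle f(u^\star)-u^\star,\,x-u^\star\rangle\le0,\quad\forall x\in\Omega. \tag{2.3}$$

*Proof.* We have

$$\begin{aligned}F(S)&=\{x\in H:\ \|Su-x\|^2\le\|u-x\|^2\ \ \forall u\in H\},\\ VI(M,G)&=\{x\in M:\ \langle Gu,u-x\rangle\ge0\ \ \forall u\in M\}.\end{aligned}$$

The inclusions "$\subset$" follow from $(a_3)$ and $(a_1)$. For "$\supset$", take $u=x$ in the first line. In the second, replace $u$ by $x+t(u-x)$, divide by $t$ and let $t\downarrow0$. Every displayed inequality is affine in $x$, so $\Omega$ is closed and convex. Now apply Banach's principle to $P_\Omega\circ f$ and use (2.1). □

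## 3. Main results

We work under the standing conditions of [12, Section 3], with the same numbering.

$(C_1)$ $M\subset H$ is nonempty, closed and convex.

$(C_2)$ $G$ is pseudo-monotone and $L$-Lipschitz on $H$, with $L>0$.

$(C_3)$ $\Omega\neq\emptyset$.

$(C_4)$ $G$ is sequentially weakly continuous on $M$.

$(C_5)$ $K,J:H\to H$ are nonexpansive.

$(C_6)$ $S:H\to H$ is quasi-nonexpansive, and $I-S$ is demiclosed at zero.

$(C_7)$ $f:H\to H$ is $k$-Lipschitz, with $0\le k<1$.

$(C_8)$ $\alpha_m\in(0,1)$ and $\beta_m,\gamma_m\in[a,b]\subset(0,1)$ satisfy $\alpha_m+\beta_m+\gamma_m=1$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. The positive numbers $\epsilon_m$ and $\xi_m$ are $o(\alpha_m)$.

$(C_9)$ $p_m,q_m\ge0$ and $h_m\ge1$ satisfy $\sum p_m<\infty$, $q_m\to0$ and $h_m\to1$.

**Algorithm 3.1** ([12]).

**Initialization:** Fix $\eta_1,\phi,\theta>0$, $\rho\in(0,2)$, $\mu\in(0,1)$ and $u_0,u_1\in H$. Perform the steps below for $m=1,2,\dots$. Inside a minimum, a quotient with zero denominator is read as $+\infty$.

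**Step 1:** Pick

$$0\le\phi_m\le\min\Big\{\frac{m-1}{m+\phi-1},\frac{\epsilon_m}{\|u_m-u_{m-1}\|}\Big\},\qquad 0\le\theta_m\le\min\Big\{\frac{m-1}{m+\theta-1},\frac{\xi_m}{\|u_m-u_{m-1}\|}\Big\}.$$

**Step 2:** Put

$$s_m=u_m+\phi_m(Ku_m-Ku_{m-1}),\qquad r_m=u_m+\theta_m(Ju_m-Ju_{m-1}),$$

$$w_m=P_M(s_m-\eta_mGs_m).$$

**Step 3:** Put $z_m=P_{T_m}(s_m-\rho\eta_m\delta_mGw_m)$, where

$$T_m=\{u\in H:\langle s_m-\eta_mGs_m-w_m,\,u-w_m\rangle\le0\},$$

$$v_m=s_m-w_m-\eta_m(Gs_m-Gw_m),\qquad \delta_m=\begin{cases}\langle s_m-w_m,v_m\rangle/\|v_m\|^2,&v_m\ne0,\\0,&v_m=0.\end{cases}$$

**Step 4:** Put

$$u_{m+1}=\alpha_mf(r_m)+\beta_mz_m+\gamma_mSz_m, \tag{3.1}$$

$$\eta_{m+1}=\min\Big\{\frac{(q_m+h_m\mu)\|s_m-w_m\|}{\|Gs_m-Gw_m\|},\ \eta_m+p_m\Big\}. \tag{3.2}$$

**Remark 3.1.**

(i) By (2.1), $M\subset T_m$. By Step 1 and $(C_5)$, $\|s_m-u_m\|\le\epsilon_m$ and $\|r_m-u_m\|\le\xi_m$. The inertial terms enter the proof only through the consequences

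$$\|s_m-u_m\|=o(\alpha_m),\qquad \|r_m-u_m\|\to0. \tag{3.3}$$

(ii) In [12] the iteration halts if $s_m=w_m$ or $Gs_m=0$. All steps remain defined in that event, so we let it continue. Every infinite sequence generated in [12] is therefore covered.

(iii) The statement of [12, Theorem 3.1] lists only $(C_1)$–$(C_8)$, but $(C_9)$ is a standing assumption there and is used in the proof. It cannot be omitted. Take $H=M=\mathbb R$, $G=S=K=J=I$, $f\equiv1$, $u_0=u_1=\eta_1=1$, $p_m=0$ and $q_m=h_m=1$. Then $\eta_m=1$, $v_m=0$ and $u_m=1$ for all $m$, while $\Omega=\{0\}$.

In the following three lemmas, $(C_1)$–$(C_9)$ hold, the sequences come from Algorithm 3.1, and $u^\star$ is the point of Lemma 2.1. The first is the usual argument for step sizes of this kind (compare [8]).

**Lemma 3.1.** *The sequence $\{\eta_m\}$ has a positive limit. With $\kappa=(1+\mu)/2<1$, there is $m_0$ such that*

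$$\|s_m-w_m-v_m\|\le\kappa\|s_m-w_m\|,\quad\forall m\ge m_0. \tag{3.4}$$

*Proof.* By (3.2), $\min\{\mu/L,\eta_m\}\le\eta_{m+1}\le\eta_m+p_m$. Thus $\eta_m\ge\min\{\mu/L,\eta_1\}$, and $\eta_m+\sum_{j\ge m}p_j$ is nonincreasing. So $\{\eta_m\}$ has a positive limit. Again by (3.2),

$$\|s_m-w_m-v_m\|=\eta_m\|Gs_m-Gw_m\|\le\frac{(q_m+h_m\mu)\eta_m}{\eta_{m+1}}\|s_m-w_m\|,$$

and the fraction tends to $\mu<\kappa$. □

**Lemma 3.2.** *If $w_m\rightharpoonup x$ and $s_m-w_m\to0$ along a subsequence, then $x\in VI(M,G)$.*

*Proof.* All limits are taken along the subsequence. Since $M$ is weakly closed, $x\in M$. We may assume $Gx\ne0$, since otherwise (1.1) is trivial. Put

$$x_m=w_m-\frac{\langle Gx,w_m-x\rangle}{\|Gx\|^2}\,Gx.$$

Weak convergence gives $\|x_m-w_m\|\to0$. Also $\langle Gx,x_m-x\rangle=0$, so $\langle Gx_m,x_m-x\rangle\ge0$ by pseudo-monotonicity.

Let $u\in M$. The subsequences are bounded, $G$ is Lipschitz, and $u\in T_m$. Therefore

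$$\begin{aligned}\langle Gw_m,u-x\rangle&=\langle Gs_m,u-w_m\rangle+\langle Gx_m,x_m-x\rangle+o(1)\\&\ge\eta_m^{-1}\langle s_m-w_m,u-w_m\rangle+o(1).\end{aligned}$$

The last line tends to $0$ by Lemma 3.1, and the left side tends to $\langle Gx,u-x\rangle$ by $(C_4)$. This proves (1.1). □

The chain of inequalities (3.7) in the next proof comes from Dong et al. [4, Lemma 3.3].

**Lemma 3.3.** *There is $c>0$ such that*

$$\|z_m-u^\star\|^2\le\|s_m-u^\star\|^2-c\big(\|s_m-w_m\|^2+\|s_m-z_m\|^2\big),\quad\forall m\ge m_0. \tag{3.5}$$

*Proof.* Fix $m\ge m_0$ and drop the index. By (3.4), $\langle s-w,v\rangle\ge(1-\kappa)\|s-w\|^2$, so $\delta\ge0$. The vector $d=\delta v$ is the orthogonal projection of $s-w$ onto $\mathbb Rv$, also when $v=0$. In particular, it is at least as close to $s-w$ as $v$ is. Orthogonality and (3.4) thus give

$$\langle d,s-w\rangle=\|d\|^2,\qquad\|d\|\ge(1-\kappa)\|s-w\|. \tag{3.6}$$

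Next,

$$\langle s-z,z-u^\star\rangle\ge\rho\eta\delta\langle Gw,z-u^\star\rangle\ge\rho\eta\delta\langle Gw,z-w\rangle\ge\rho\langle d,z-w\rangle. \tag{3.7}$$

The first inequality is (2.1) for $P_T$, since $u^\star\in T$. The second holds because $\langle Gw,w-u^\star\rangle\ge0$ by (1.1) and pseudo-monotonicity. The third holds because $z\in T$ means $\langle v-\eta Gw,z-w\rangle\le0$.

By (3.6), $\langle d,z-w\rangle=\|d\|^2-\langle d,s-z\rangle$. Hence

$$\begin{aligned}\|s-u^\star\|^2-\|z-u^\star\|^2&=\|s-z\|^2+2\langle s-z,z-u^\star\rangle\\&\ge\|s-z\|^2+2\rho\|d\|^2-2\rho\|d\|\|s-z\|\\&\ge\big(1-\sqrt{\rho/2}\big)\big(\|s-z\|^2+2\rho\|d\|^2\big),\end{aligned}$$

where the last step is the arithmetic–geometric mean inequality. Since $0<\rho<2$, the bound on $\|d\|$ in (3.6) gives (3.5). □

We can now prove the theorem of Ofem et al.

**Theorem 3.1.** *Under $(C_1)$–$(C_9)$, every sequence $\{u_m\}$ produced by Algorithm 3.1 converges strongly to the unique point $u^\star\in\Omega=F(S)\cap VI(M,G)$ with $u^\star=P_\Omega f(u^\star)$.*

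*Proof.* Write $e_m=\|u_m-u^\star\|$.

**Claim 1.** *The sequences $\{u_m\}$, $\{z_m\}$ and $\{f(r_m)\}$ are bounded.*

For $m\ge m_0$, $(C_6)$ and (3.5) give $\|Sz_m-u^\star\|\le\|z_m-u^\star\|\le\|s_m-u^\star\|$. By (3.1) and (3.3), there is a constant $\Gamma$ such that, for these $m$,

$$\begin{aligned}e_{m+1}&\le\alpha_m\big(k\|r_m-u^\star\|+\|f(u^\star)-u^\star\|\big)+(1-\alpha_m)\|s_m-u^\star\|\\&\le\big(1-(1-k)\alpha_m\big)e_m+\alpha_m\Gamma\le\max\{e_m,\Gamma/(1-k)\}.\end{aligned}$$

So $\{u_m\}$ is bounded, and hence so are $\{s_m\}$, $\{z_m\}$, $\{r_m\}$ and $\{f(r_m)\}$.

**Claim 2.** *Put $c_1=\min\{c,a(1-b)\}>0$ and*

$$R_m=\|s_m-w_m\|^2+\|s_m-z_m\|^2+\|z_m-Sz_m\|^2,\qquad B_m=\langle z_m-f(r_m),\,u_{m+1}-u^\star\rangle.$$

*Then, as $m\to\infty$,*

$$c_1R_m+2\alpha_mB_m\le e_m^2-e_{m+1}^2+o(\alpha_m). \tag{3.8}$$

Rewrite (3.1) as

$$u_{m+1}+\alpha_m\big(z_m-f(r_m)\big)=(1-\gamma_m)z_m+\gamma_mSz_m.$$

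Subtract $u^\star$ and take squared norms. Discard the term in $\alpha_m^2$ on the left, and use (2.2), $(C_6)$ and (3.5) on the right. For $m\ge m_0$ this gives

$$e_{m+1}^2+2\alpha_mB_m\le\|z_m-u^\star\|^2-a(1-b)\|z_m-Sz_m\|^2\le\|s_m-u^\star\|^2-c_1R_m.$$

By (3.3) and Claim 1, $\|s_m-u^\star\|^2=e_m^2+o(\alpha_m)$, which proves (3.8).

**Claim 3.** *$e_m\to0$.*

Fix $\tau>0$ and let

$$N=\{m\geq 1:\ e_m^2-e_{m+1}^2\le\tau\alpha_m\}.$$

This set is infinite: otherwise telescoping would give $\tau\sum_{m\ge n}\alpha_m\le e_n^2$ for some $n$, contrary to $(C_8)$. For $m\in N$, (3.8) gives

$$c_1R_m+2\alpha_mB_m\le(\tau+o(1))\alpha_m.$$

Since $\{B_m\}$ is bounded, $\alpha_m\to0$ and $R_m\ge0$, it follows that

$$\lim_{m\in N}R_m=0,\qquad\limsup_{m\in N}B_m\le\tau/2. \tag{3.9}$$

By (3.9), (3.3) and (3.1), the distances between the points $u_m,r_m,s_m,w_m,z_m,Sz_m,u_{m+1}$ all tend to zero along $N$. Lemma 3.2 and the demiclosedness of $I-S$ therefore place every weak cluster point of the bounded sequence $\{u_{m+1}\}_{m\in N}$ in $\Omega$. By (2.3),

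$$\limsup_{m\in N}\,\langle f(u^\star)-u^\star,\,u_{m+1}-u^\star\rangle\le0. \tag{3.10}$$

The same vanishing distances and $(C_7)$ show that, along $N$,

$$\begin{aligned}B_m&=\langle u_{m+1}-f(u_{m+1}),\,u_{m+1}-u^\star\rangle+o(1)\\&\ge(1-k)e_{m+1}^2-\langle f(u^\star)-u^\star,\,u_{m+1}-u^\star\rangle+o(1).\end{aligned}$$

With (3.9) and (3.10), this yields $\limsup_{m\in N}e_{m+1}^2\le\tau/(2(1-k))$.

For large $n$, let $m(n)$ be the largest element of $N$ that is less than $n$. Then $m(n)\to\infty$. The error decreases at every step outside $N$, so $e_n\le e_{m(n)+1}$. Consequently

$$\limsup_{n\to\infty}e_n^2\le\frac{\tau}{2(1-k)}.$$

Since $\tau>0$ was arbitrary, $u_n\to u^\star$. □

Algorithms 3.2 and 3.3 of [12] use $f(u_m)$ and $f(s_m)$, respectively, in place of $f(r_m)$. Their convergence is stated without proof in [12, Theorems 3.2 and 3.3].

**Theorem 3.2.** *Under $(C_1)$–$(C_9)$, the conclusion of Theorem 3.1 also holds when $f(r_m)$ in (3.1) is replaced by $f(u_m)$ or by $f(s_m)$.*

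*Proof.* The only property of $r_m$ used above is $\|r_m-u_m\|\to0$. This holds for $r_m=u_m$ and, by (3.3), for $r_m=s_m$. □

## 4. Conclusions

We have proved the three strong convergence theorems of [12], under the standing conditions of that paper, from elementary facts about Hilbert spaces. The inertial terms are treated as the perturbations (3.3), and the limit argument rests on the single inequality (3.8). At steps of small progress, this inequality forces the residuals to vanish and the error to be asymptotically small. At all other steps the error decreases.
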